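# Co-location Queries under Local d-Privacy without Shared Randomness: A Two-Thirds Barrier for Monotone Norms and a Square-Root Law for Planar Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A co-location query asks whether two users are at the same place or at least a distance $R$ apart. Mechanisms for local $d$-privacy are usually optimized for a substitute goal, namely that each report stays close to its input. In dimension $D$, that goal forces $\epsilon R=\Omega(D)$, where $\epsilon$ is the privacy budget. We study the co-location query itself, with error probability $1/3$, under pure $d$-privacy and for users who perturb their data independently, without interaction or a shared seed.**

**Our main result is that every such mechanism needs $\epsilon R=\Omega((D/\log D)^{2/3})$ for every monotone norm on $\mathbb R^D$, that is, every norm that depends only on the absolute values of the coordinates. The exponent $2/3$ is the best possible and is attained by the $\ell_3$ norm. We determine the optimal exponent for every $\ell_p$ norm: it is $3/4$ for $1\le p\le2$, $\frac12+\frac1{2p}$ for $2\le p\le3$, and $1-\frac1p$ for $p\ge3$. The bounds match up to constants for each fixed $p<3$ and up to logarithmic factors otherwise. On planar road networks, in contrast, the optimal $\epsilon R$ is the square root of the local dimension, up to constant factors and a constant rescaling of $R$.**

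## I. Introduction

Local $d$-privacy [2], [3] lets a user release a randomized report from which nearby inputs are hard to tell apart. Gu, Li, Cao and Xiong [1] asked how such reports can serve both individual and aggregate queries under an arbitrary metric. One of their motivating applications is the inference of social ties, which requires detecting that two users are at the same place.

Their analysis replaces the false positives and false negatives of a query by the probability that a single report falls far from its input. For co-location, they maximize the probability that the report equals the input. They prove that their Linear Equations mechanism is optimal for this objective under a uniform prior, provided that its linear system is invertible and has a non-negative solution.

The two-user question remains open. A server can compare two users without being able to locate either of them, so the substitute objective may overstate the price of privacy. This matters when a record has many coordinates, as a location trace does, because the error of locating a user grows linearly with the dimension.

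In this paper, we study the two-user query in the model of [1], where each user applies a fixed public mechanism with her own randomness. The *cost* $\kappa$ is the smallest value of $\epsilon R$ at which equal inputs can be distinguished from inputs at distance at least $R$, with error probability $1/3$. Our contributions are as follows.

(1) We prove that $\kappa=\Omega((D/\log D)^{2/3})$ for every monotone norm on $\mathbb R^D$ (Theorem 3). This class contains weighted $\ell_p$ norms, mixed norms, Orlicz norms and top-$k$ norms. The mechanism may be nonlinear, may vary with the position, and may send reports of unlimited size.

(2) We give a multiscale sampling mechanism and determine the exponent of $\kappa$ for every $\ell_p$ norm (Theorem 4). The exponent is not monotone in $p$. Its unique minimum is $2/3$, at $p=3$, so the exponent in (1) is tight.

(3) We determine $\kappa$ up to logarithmic factors for every symmetric norm for which $\|e_1+\dots+e_k\|/\sqrt k$ is monotone in $k$ (Theorem 5).

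(4) We prove a square-root lower bound in terms of packing numbers that holds for any metric (Corollary 1). It is attained on every planar network, up to constant factors and a constant rescaling of $R$ (Theorem 2).

## II. Related Work

Most mechanisms for $d$-privacy aim at a report that is close to the input. Examples are the planar Laplace mechanism [3], the tight-constraints mechanism of ElSalamouny et al. [4], which uses the same linear system as [1], and the linear programs of Bordenabe et al. [5]. The $K$-norm mechanism and the packing argument of Hardt and Talwar [6] give the baseline $\Theta(D)$ for locating a user in a normed space.

For comparing two private vectors, Kenthapadi et al. [7] and Stausholm [8] add noise to a common random projection. Fernandes et al. [9] use common locality-sensitive hash functions. McGregor et al. [10] prove lower bounds for interactive estimation of the Hamming distance. Acharya et al. [11] show that shared randomness helps in locally private distribution testing. None of these works gives the cost of independent perturbation across a class of norms.

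The closest work in technique concerns equality of $n$-bit strings in the simultaneous-message model. Without shared randomness, this problem takes $\Theta(\sqrt n)$ bits [12]–[14], and Chakrabarti et al. [15] proved the same order for its information cost. Our Theorem 1 is a metric version of these lower bounds, proved with the conditioning argument of Montanari [16] and Raghavendra and Tan [17]. Our network mechanism combines the row-and-column protocol for equality [12], [14] with signed distance functions in the style of Rao [18]. The main new step is to apply the information bound to boxes whose dimension and side lengths are chosen from the gradients of the mechanism.

## III. Problem Formulation

### A. System Model and Threat Model

The domain is a complete separable metric space $(\mathcal X,d)$. A mechanism assigns to each $x\in\mathcal X$ a distribution $P_x$ on an arbitrary measurable space of reports. Two users holding $x$ and $x'$ independently upload $Y\sim P_x$ and $Y'\sim P_{x'}$. They do not interact and have no common random seed. The server is untrusted and knows the mechanism.

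Allowing two different mechanisms changes the cost by at most a factor of two, since each user could run both.

### B. Privacy and Utility Definitions

**Definition 1** *(Local $d$-Privacy [2]) A mechanism satisfies local $d$-privacy with budget $\epsilon$ if $P_x(E)\le e^{\epsilon d(x,x')}P_{x'}(E)$ for all inputs $x,x'$ and all events $E$.*

We use the following standard fact. Releasing values $F_i(x)$ with independent Laplace noises of scales $b_i$ has budget $\epsilon$ whenever
$$\sum_i|F_i(x)-F_i(x')|/b_i\le\epsilon\, d(x,x')\qquad(\forall x,x').$$
The functions may be chosen at random, independently of $x$, and the choice may be published.

**Definition 2** *(Co-location Cost) Let $A(x,x')$ be the probability that the server answers "yes" from the two reports. A mechanism and a server rule resolve $R$ if*
$$A(x,x)\ge\tfrac23\ \text{ for all }x,\qquad A(x,x')\le\tfrac13\ \text{ whenever }d(x,x')\ge R.$$
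*The cost $\kappa(R)$ is the infimum of $\epsilon R$ over all mechanisms and rules that resolve $R$.*

In a normed space, scaling shows that $\kappa$ does not depend on $R$. The best resolution at budget $\epsilon$ is then $\kappa/\epsilon$.

**Norms.** A norm on $\mathbb R^D$ is *monotone* if it is unchanged by changing the signs of coordinates. Its dual norm $\|\cdot\|_*$ is then monotone too. By rescaling the coordinates, we assume $\|e_i\|=1$, which also gives $\|e_i\|_*=1$.

A monotone norm is *symmetric* if it is also unchanged by permuting the coordinates. For a symmetric norm and $1\le k\le D$, put
$$\phi(k)=\|e_1+\dots+e_k\|,\qquad j_k=\Big\lceil \frac{D}{\sqrt k}\Big\rceil,\qquad \Psi_k=\frac{\phi(k)\,j_k}{\phi(j_k)}.\tag{1}$$
Let $\mathcal K$ be the set of powers of two in $[1,D]$, and let $z_k^*$ be the $k$-th largest of $|z_1|,\dots,|z_D|$. For every non-empty set $S$ of coordinates,
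$$\sum_{i\in S}|z_i|\le\frac{|S|}{\phi(|S|)}\|z\|,\qquad\qquad \|z\|\le\sum_{k\in\mathcal K}\phi(k)z_k^*.\tag{2}$$
The first inequality follows by averaging $(|z_i|)_{i\in S}$ over the permutations of $S$. The second follows by grouping the coordinates with ranks in $[k,2k)$.

**Networks.** A *planar network* is a finite connected planar graph with positive edge lengths, including the points on its edges, with the shortest-path metric. For any compact geodesic space, the *local dimension* $\Delta(r)$ is the natural logarithm of the largest number of points at mutual distances at least $r$ in a closed ball of radius $3r$.

Throughout, $H=\sum_{k=1}^D1/k\le\ln(eD)$, information is measured in nats, and $c,C$ denote positive absolute constants.

### C. Objectives and Challenges

Our objective is to determine $\kappa$. For comparison, we first record the usual packing bound for locating one user.

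**Proposition 1** *Suppose that a ball of radius $\rho$ contains $N$ points at mutual distances at least $R$. If, for every input, the report is a point at distance less than $R/2$ from it with probability at least $2/3$, then $\epsilon\rho\ge\ln(2N/3)$.*

*Proof:* The open balls of radius $R/2$ around the $N$ points are disjoint. When the input is the center of the large ball, each of them has probability at least $\frac23e^{-\epsilon\rho}$. ■

In a $D$-dimensional normed space, a volume comparison gives $N\ge2^D$ for $\rho=2R$. Locating a user therefore needs $\epsilon R=\Omega(D)$. Conversely, noise with density proportional to $e^{-\epsilon\|z\|}$ has expected norm $D/\epsilon$ [6], so $\kappa=O(D)$ for every norm.

There are two challenges in improving on this baseline. First, the users cannot agree on which features of their inputs to report. Second, a lower bound must cover mechanisms that choose features according to the input, and so try to use the common location as a substitute for a seed.

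## IV. Proposed Data Perturbation Mechanisms

### A. Multiscale Sampling Mechanism

Suppose that two inputs differ noticeably in $k$ coordinates. If each user samples coordinates at rate about $1/\sqrt k$, then one of those $k$ coordinates is likely to be sampled by both. Reporting fewer coordinates also permits less noise. Since $k$ is unknown, the mechanism uses all scales.

Fix a symmetric norm. For $k\in\mathcal K$, define
$$\lambda_k=\ln\frac{160D^2}{k^2},\qquad Z=\sum_{k\in\mathcal K}\sqrt{\lambda_k\Psi_k},\qquad \epsilon_k=\frac{\epsilon\sqrt{\lambda_k\Psi_k}}{Z},\qquad b_k=\frac{40j_k}{\epsilon_k\phi(j_k)}.$$
For every $k\in\mathcal K$, the user performs three steps.

1. She puts each coordinate in a set $S_k$ independently with probability $\min(1,2/\sqrt k)$.
2. If $|S_k|>40j_k$, she replaces $S_k$ by the empty set.
3. She reports $S_k$ and the values $x_i$ for $i\in S_k$, each with Laplace noise of scale $b_k$.

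The server answers "no" exactly when, at some scale $k$, both users report the same coordinate and their values differ by at least $2\lambda_kb_k$.

**Proposition 2** *For every symmetric norm, this mechanism has budget $\epsilon$ and resolves $R=160Z^2/\epsilon$. In particular, $\kappa\le160Z^2\le CH^3\max_k\Psi_k$.*

*Proof:* Write $z=x-x'$. The set $S_k$ is covered by 40 sets of size $j_k$, so (2) gives $\sum_{i\in S_k}|z_i|/b_k\le\epsilon_k\|z\|$. The budgets $\epsilon_k$ sum to $\epsilon$.

At scale $k$, the expected number of noise values that enter a comparison is at most $8D/k$. The probability that some compared noise value, at some scale, has magnitude at least $\lambda_kb_k$ is thus at most
$$\sum_{k\in\mathcal K}\frac{8D}{k}e^{-\lambda_k}=\sum_{k\in\mathcal K}\frac{k}{20D}\le0.1.$$
Outside this event, equal inputs are accepted.

Now suppose that $\|z\|\ge R$. Since $R=\sum_k4\phi(k)\lambda_kb_k$, inequality (2) gives a scale $k$ with $z_k^*\ge4\lambda_kb_k$. With probability at least $1-e^{-4}$, both users sample a common coordinate among the $k$ largest coordinates of $z$. By Markov's inequality, each user discards her sample with probability at most $1/20$. Hence the server answers "yes" with probability at most $e^{-4}+0.1+0.1<1/3$.

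The last inequality in the statement holds because $|\mathcal K|$ and all $\lambda_k$ are $O(H)$. ■

### B. Laplace Noise with a Quadratic Test

For norms between $\ell_1$ and $\ell_2$, ordinary Laplace noise is enough. We include the standard calculation for completeness.

**Proposition 3** *If a norm is symmetric and $\phi(k)/\sqrt k$ is non-decreasing, then $\kappa\le C\sqrt H\,D^{3/4}$. For $\ell_p$ with $1\le p\le2$, we have $\kappa\le10D^{3/4}$.*

*Proof:* Each user reports every coordinate with Laplace noise of scale $b=D/(\epsilon\phi(D))$. By (2), the budget is $\epsilon$. With $z=x-x'$, the statistic $\|Y-Y'\|_2^2-4b^2D$ has mean $\|z\|_2^2$ and variance $16b^2\|z\|_2^2+56b^4D$.

The server accepts if the statistic is below $14b^2\sqrt D$. By Chebyshev's inequality, it errs with probability less than $1/3$ both when $z=0$ and when $\|z\|_2\ge10bD^{1/4}$.

Since $\sum_{k\in\mathcal K}k(z_k^*)^2\le2\|z\|_2^2$, inequality (2) and Cauchy–Schwarz give
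$$\|z\|\le\sqrt{2|\mathcal K|}\,\frac{\phi(D)}{\sqrt D}\|z\|_2.$$
So the mechanism resolves $10\sqrt{2|\mathcal K|}\,D^{3/4}/\epsilon$. For $\ell_p$ with $p\le2$, Hölder's inequality removes the factor $\sqrt{2|\mathcal K|}$. ■

### C. Coded Cover Mechanism for Networks

**Definition 3** *Let $0<\alpha\le1/2$. A space is $(s,\alpha)$-coverable if, for every $\rho>0$, it is covered by the union of $s$ families of non-empty sets such that each set has diameter at most $\rho/2$ and distinct sets of the same family are at distance at least $2\alpha\rho$.*

This is a quantitative form of finite Nagata dimension [21]. Planar geodesic spaces have Nagata dimension at most two with a universal constant, as shown by Jørgensen and Lang [20] following Fujiwara and Papasoglu [19]. Thus there is an absolute $\alpha>0$ such that all planar networks, including trees, are $(3,\alpha)$-coverable.

**Proposition 4** *If $\mathcal X$ is compact, geodesic and $(s,\alpha)$-coverable, and $0<R\le\operatorname{diam}\mathcal X$, then $\kappa(R)\le C_{s,\alpha}\sqrt{\Delta(\alpha R)}$.*

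*Proof:* Put $r=\alpha R$ and $\Delta=\Delta(r)\ge\ln2$. Take a maximal set of points at mutual distances at least $r$, and call it the net. Every point is at distance less than $r$ from the net. Following a geodesic in steps of length at most $r$ gives a chain of net points with consecutive distances at most $3r$. Hence a ball of radius $a$ contains at most $\exp(\Delta(\lceil a/r\rceil+1))$ net points.

*Features.* For each $j\ge0$ with $\rho_j=2^jR\le\operatorname{diam}\mathcal X$, take families $\mathcal V_1,\dots,\mathcal V_s$ as in Definition 3 at scale $\rho_j$. Say that two sets of one family *conflict* if their distance is at most $3\rho_j$.

Assign to each set a net point at distance less than $r$ from it. Within one family, these net points are distinct. The net points of a set and of all sets in conflict with it lie in a ball of radius $5\rho_j$. So each set has fewer than $e^{m_j}$ conflicts, where $m_j=\Delta(\lceil5\rho_j/r\rceil+1)$.

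Let $n_j=\lceil\sqrt{8m_j}\rceil$. We assign to each set $V$ an $n_j\times n_j$ array $\sigma(V)$ of signs so that conflicting sets differ in at least a quarter of the positions. A greedy assignment succeeds, because by Hoeffding's inequality each conflict excludes at most a fraction $e^{-n_j^2/8}\le e^{-m_j}$ of the arrays. For each family $i$ and position $l$, define
$$F_{j,i,l}(x)=\sum_{V\in\mathcal V_i}\sigma_l(V)\,\big(\alpha\rho_j-d(x,V)\big)_+ .$$
At most one term is non-zero. If $x$ and $x'$ have non-zero terms for different sets $V$ and $V'$, then their magnitudes sum to $2\alpha\rho_j-d(x,V)-d(x',V')\le d(x,x')$. It follows that every feature is 1-Lipschitz.

Suppose that $\rho_j\le d(x,x')<2\rho_j$ and $x\in V\in\mathcal V_i$. Then $F_{j,i,l}(x)=\alpha\rho_j\sigma_l(V)$ and $d(x',V)\ge\rho_j/2\ge\alpha\rho_j$. Any non-zero term at $x'$ therefore belongs to a set in conflict with $V$. Hence
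$$|F_{j,i,l}(x)-F_{j,i,l}(x')|\ge\alpha\rho_j\quad\text{for at least a quarter of the positions }l.\tag{3}$$

*Mechanism.* At each scale, the user repeats the following eight times. She picks a uniform row and a uniform column, and reports the features of all $s$ families in that row and column. The Laplace noise has scale
$$b_j=\frac{\alpha\rho_j}{4\ln(320s2^j)}.$$
In each repetition, the server compares the values at the position where the first user's row meets the second user's column. It answers "no" exactly when some comparison at some scale $j$ shows a difference of at least $\alpha\rho_j/2$.

*Accuracy and privacy.* At scale $j$, the comparisons involve $16s$ noise values. One of them reaches $\alpha\rho_j/4$ in magnitude with probability at most $2^{-j}/20$. Equal inputs are thus accepted with probability at least $0.9$. The compared positions are independent and uniform, so by (3) a pair at distance at least $R$ is accepted with probability at most $(3/4)^8+0.1<1/3$. The total budget is at most
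$$\sum_j\frac{16sn_j}{b_j}=O_{s,\alpha}\Big(\frac{\sqrt\Delta}{R}\sum_{j\ge0}(j+1)2^{-j/2}\Big)=O_{s,\alpha}\Big(\frac{\sqrt\Delta}{R}\Big).\qquad■$$

## V. Lower Bounds and Optimality

### A. An Information Inequality for Any Metric

The next theorem says that, if an input has $L$ nats of uncertainty at resolution $R$, then one report must reveal about $\sqrt L$ nats.

**Theorem 1** *Suppose that a mechanism and a rule resolve $R$. Let $X$ be a random input, let $W$ be side information, and let $Y$ have law $P_X$ given $(X,W)$. Suppose that two conditionally independent copies of $X$ given $W$ are at distance less than $R$ with probability at most $e^{-L}$, where $L\ge0$. Then*
$$L\le72\,I(X;Y\mid W)^2+3.$$

*Proof:* Write $I=I(X;Y\mid W)$, which we may assume is finite. Draw reports $Y_1,Y_2,\dots$ independently from $P_X$, and put
$$W_j=(W,Y_1,\dots,Y_j),\qquad I_j=I(X;Y_{j+1}\mid W_j).$$
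By exchangeability and conditional independence given $X$, we have $I_j=I(X,Y_{j+1};Y_{j+2}\mid W_j)$. The chain rule then gives
$$I_j-I_{j+1}=I(Y_{j+1};Y_{j+2}\mid W_j)\ge0.$$
Let $t=\lfloor18I\rfloor+1$. Since $I_0=I$, some $j<t$ satisfies
$$I(Y_{j+1};Y_{j+2}\mid W_j)\le I/t\le1/18.\tag{4}$$

Let $X'$ be a conditionally independent copy of $X$ given $W_j$. Given $W_j$, the pair $(Y_{j+1},Y_{j+2})$ has the law of the reports of two users who both hold $X$. The product of its marginals is the law of the reports of users who hold $X$ and $X'$. By (4) and the inequalities of Pinsker and Jensen,
$$\mathbb E A(X,X')\ge\mathbb EA(X,X)-\tfrac16\ge\tfrac12.$$
Put $\pi=\Pr(d(X,X')<R)$. Then $\frac12\le\pi+\frac13(1-\pi)$, so $\pi\ge\frac14$.

If $X$ and $X'$ were independent given $W$, the same event would have probability at most $e^{-L}$. Data processing for relative entropy, applied to this event, gives
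$$I(X;X'\mid W)\ge\pi L-\ln2\ge L/4-\ln 2.$$
On the other hand, $X'$ depends on $X$ only through $W_j$, so
$$I(X;X'\mid W)\le I_0+\dots+I_{j-1}\le jI\le18I^2.$$
Combining the two bounds proves the theorem. ■

**Corollary 1** *Suppose that a ball of radius $\rho$ contains $N\ge2$ points at mutual distances at least $R$. Then resolving $R$ requires $\epsilon\rho\ge\sqrt{\ln N}/10$.*

*Proof:* Let $X$ be uniform on the points, and let $x_0$ be the center of the ball. Then $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_X\|P_{x_0})\le\epsilon\rho$, so $\ln N\le72(\epsilon\rho)^2+3$. For two distinct points $x,x'$ of the set,
$$\tfrac23\le A(x,x)\le e^{2\epsilon\rho}A(x,x')\le\tfrac13e^{2\epsilon\rho}.$$
Hence $\epsilon\rho\ge\frac12\ln2$, which gives $3\le25(\epsilon\rho)^2$. ■

**Theorem 2** *There are absolute constants $C,\alpha>0$ such that, for every planar network and every $0<R\le\operatorname{diam}\mathcal X$,*
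$$\tfrac1{30}\sqrt{\Delta(R)}\le\kappa(R)\le C\sqrt{\Delta(\alpha R)}.$$

*Proof:* Apply Corollary 1 with $\rho=3R$, and Proposition 4. ■

### B. The Two-Thirds Barrier for Monotone Norms

For a norm, Corollary 1 gives only $\Omega(\sqrt D)$. We obtain more by applying Theorem 1 to many boxes at once. The same mechanism must be informative on all of them, while its gradient is confined to the dual ball.

Fix a monotone norm and a mechanism that resolves $R$. By scaling, assume $\epsilon=1$. Appendix A shows that the laws $P_x$ have densities $f_y(x)$, with respect to one measure $\nu$, for which $\ln f_y$ is 1-Lipschitz. Put $\Lambda=300R$, let $X$ be uniform on $[0,\Lambda]^D$, let $Y\sim P_X$, and define
$$U=\nabla\ln f_Y(X).$$
By Rademacher's theorem, $U$ exists and satisfies $\|U\|_*\le1$ almost surely. Write $g(a)=\min(a^2,|a|)$, and note that $g(a)\le|a|^q$ for every $1\le q\le2$.

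**Lemma 1** *Let $S$ be a set of $k\ge1$ coordinates, let $v\ge0$ satisfy $\|v\|_*\le1$, and let $0<t_i\le\Lambda$ for $i\in S$. If $v_it_i\ge\Lambda/k$ for all $i\in S$, then*
$$\sum_{i\in S}\mathbb E\,g(t_iU_i)\ge\frac{\sqrt k}{68}.$$

*Proof:* For $i\in S$, divide $[0,\Lambda]$ into equal intervals of length $t_i'=\Lambda/\lfloor\Lambda/t_i\rfloor\in[t_i,2t_i]$. Let $W$ reveal the interval containing $X_i$ for each $i\in S$, and the exact value of $X_i$ for each $i\notin S$. Given $W$, the input is uniform on a $k$-dimensional box.

Since the norm is monotone, $\|z\|\ge\sum_{i\in S}v_i|z_i|$. The set $\{z\in\mathbb R^S:\sum_iv_i|z_i|<R\}$ has volume $(2R)^k/(k!\prod_iv_i)$. Two independent points of the box are therefore at distance less than $R$ with probability at most
$$\frac{(2R)^k}{k!\prod_{i\in S}v_it_i}\le\Big(\frac{2e}{300}\Big)^k\le e^{-4k}.$$
Theorem 1 now gives $I(X;Y\mid W)\ge\sqrt{k/72}$.

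In the other direction, Appendix B proves
$$I(X;Y\mid W)\le2\sum_{i\in S}\mathbb E\,g(t_i'U_i).\tag{5}$$
The lemma follows from $g(t_i'U_i)\le4g(t_iU_i)$ and $8\sqrt{72}<68$. ■

The law of $U$ does not depend on $S$, $v$ or the side lengths. We may therefore choose all of these after looking at that law.

**Theorem 3** *For every monotone norm on $\mathbb R^D$,*
$$\kappa\ge\frac1{300}\Big(\frac{D}{100\ln(eD)}\Big)^{2/3}.$$

*Proof:* Put $w_i=\mathbb E|U_i|^{3/2}$. Lemma 1 with $S=\{i\}$, $v=e_i$ and $t_i=\Lambda$ gives
$$w_i\Lambda^{3/2}\ge1/68.\tag{6}$$
In particular, every $w_i$ is positive.

The random variable $\sum_i|U_i|^{3/2}/w_i$ has mean $D$. Taking absolute values in a suitable realization of $U$, we obtain $v\ge0$ with
$$\|v\|_*\le1,\qquad\sum_{i=1}^Dv_i^{3/2}/w_i\ge D.$$
For some $k$, the $k$-th largest term of this sum is at least $D/(kH)$, since otherwise the sum would be less than $D$. Let $S$ index the $k$ largest terms, and choose
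$$t_i=(100\sqrt k\,w_i)^{-2/3}\qquad(i\in S).$$
By (6), $t_i\le\Lambda$. Moreover,
$$\sum_{i\in S}\mathbb E\,g(t_iU_i)\le\sum_{i\in S}t_i^{3/2}w_i=\frac{\sqrt k}{100}<\frac{\sqrt k}{68}.$$
By Lemma 1, some $i\in S$ must then have $v_it_i<\Lambda/k$. For this coordinate,
$$\frac{300R}{k}>v_it_i=\Big(\frac{v_i^{3/2}}{100\sqrt k\,w_i}\Big)^{2/3}\ge\Big(\frac{D}{100Hk^{3/2}}\Big)^{2/3}=\frac1k\Big(\frac D{100H}\Big)^{2/3}.$$
Multiplying by $k$ and using $H\le\ln(eD)$ proves the theorem. ■

The moment $3/2$ is the one for which the unknown dimension $k$ of the box cancels. Its conjugate exponent is $3$, which explains the role of $\ell_3$ below.

### C. Optimality for $\ell_p$ and Symmetric Norms

Now let the norm be symmetric, and keep $\epsilon=1$. Define
$$G(t)=\sup_{\|u\|_*\le1}\sum_{i=1}^Dg(tu_i).$$
Fix $k$ and put $t=\Lambda/\phi(k)\le\Lambda$. Let $S$ consist of the $k$ coordinates with the smallest values of $\mathbb E\,g(tU_i)$. These values sum to at most $(k/D)G(t)$. By (2), the vector $v=(\phi(k)/k)\mathbf 1_S$ lies in the dual unit ball, and $v_it=\Lambda/k$ on $S$. Lemma 1 therefore gives
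$$G\Big(\frac{300R}{\phi(k)}\Big)\ge\frac{D}{68\sqrt k}\qquad(1\le k\le D).\tag{7}$$

**Theorem 4** *For the $\ell_p$ norm on $\mathbb R^D$, let*
$$\gamma(p)=\begin{cases}3/4,&1\le p\le2,\\[2pt] \frac12+\frac1{2p},&2\le p\le3,\\[2pt] 1-\frac1p,&3\le p\le\infty.\end{cases}$$
*Then $\kappa\ge cD^{\gamma(p)}$. Moreover, $\kappa\le C_pD^{\gamma(p)}$ for $p<3$, $\kappa\le CH^3D^{2/3}$ for $p=3$, and $\kappa\le C_pHD^{\gamma(p)}$ for $p>3$, where $C_p$ depends only on $p$.*

*Proof:* Let $q$ be the conjugate exponent of $p$.

For $p\le2$, Hölder's inequality gives $G(t)\le t^2D^{2/p-1}$. Then (7) with $k=D$ gives $(300R)^2/D\ge\sqrt D/68$, so $R\ge cD^{3/4}$. Proposition 3 gives the upper bound.

For $p\ge2$, we have $1\le q\le2$ and hence $G(t)\le t^q$. Then (7) gives
$$R\ge c\,k^{1/p}\Big(\frac D{\sqrt k}\Big)^{1-1/p}=c\,D^{1-1/p}\,k^{\frac3{2p}-\frac12}.$$
Take $k=D$ when $p\le3$, and $k=1$ when $p\ge3$.

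For the upper bound, apply Proposition 2 with
$$\Psi_k\le2D^{1-1/p}k^{\frac3{2p}-\frac12},\qquad\lambda_k=O(1+\ln(D/k)).$$
If $p<3$, this bound on $\Psi_k$ decreases geometrically as $k$ is halved, so $Z^2\le C_pD^{1/2+1/(2p)}$. If $p>3$, it decreases geometrically as $k$ is doubled, so $Z^2\le C_pHD^{1-1/p}$. If $p=3$, then $Z^2\le CH^3D^{2/3}$. ■

Theorems 3 and 4 together show that the smallest cost among all monotone norms on $\mathbb R^D$ is $D^{2/3+o(1)}$.

**Theorem 5** *Consider a symmetric norm on $\mathbb R^D$, and let $\Psi=\max_{1\le k\le D}\Psi_k$, with $\Psi_k$ as in (1).*

*(a) If $\phi(k)/\sqrt k$ is non-increasing, then $c\Psi/\sqrt H\le\kappa\le CH^3\Psi$.*

*(b) If $\phi(k)/\sqrt k$ is non-decreasing, then $cD^{3/4}/\sqrt H\le\kappa\le C\sqrt H\,D^{3/4}$.*

*Proof:* The upper bounds are Propositions 2 and 3. For the lower bounds, let $\|u\|_*\le1$. Testing $u$ against a sign vector on its $i$ largest coordinates gives $u_1^*+\dots+u_i^*\le\phi(i)$, and hence $u_i^*\le\phi(i)/i$.

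(a) Fix $k$, and put $j=j_k$, $t=300R/\phi(k)$ and $a=t\phi(j)/j=300R/\Psi_k$. Bounding $g$ linearly on the $j$ largest coordinates and quadratically on the others gives
$$G(t)\le t\phi(j)+t^2\sum_{i>j}\frac{\phi(i)^2}{i^2}\le j(a+a^2H).$$
Since $j\le2D/\sqrt k$, inequality (7) gives $a+a^2H\ge1/136$. Thus $a\ge1/(272\sqrt H)$, that is, $R\ge c\Psi_k/\sqrt H$.

(b) Here $G(t)\le t^2\sum_i\phi(i)^2/i^2\le t^2\phi(D)^2H/D$. Inequality (7) with $k=D$ gives $(300R)^2H/D\ge\sqrt D/68$. ■

## VI. Evaluation

Our evaluation is analytical. Table I compares the value of $\epsilon R$ needed to locate one user, in the sense of Proposition 1, with the value needed to answer a co-location query. The notation $\tilde\Theta$ hides powers of $\log D$, and $p$ is fixed.

**Table I. Cost under independent perturbation**

| Domain | Locating one user | Co-location query |
|---|---|---|
| Any monotone norm | $\Theta(D)$ | $\Omega((D/\log D)^{2/3})$ |
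| $\ell_p$, $1\le p\le2$ | $\Theta(D)$ | $\Theta(D^{3/4})$ |
| $\ell_p$, $2<p<3$ | $\Theta(D)$ | $\Theta(D^{1/2+1/(2p)})$ |
| $\ell_3$ | $\Theta(D)$ | $\tilde\Theta(D^{2/3})$ |
| $\ell_p$, $3<p<\infty$ | $\Theta(D)$ | $\tilde\Theta(D^{1-1/p})$ |
| $\ell_\infty$ | $\Theta(D)$ | $\Theta(D)$ |
| Planar network | $\Omega(\Delta(R))$ | $\Omega(\sqrt{\Delta(R)})$ and $O(\sqrt{\Delta(\alpha R)})$ |

**Influence of the objective.** For every finite $p$, co-location is cheaper than locating by a power of the dimension. Among the $\ell_p$ norms, the substitute objective gives the right order only for $p=\infty$.

**Location traces.** Consider traces of $T$ points in the plane, where the distance between traces is a monotone norm of the $T$ pointwise Euclidean distances. The traces on one line form a copy of that normed space, so Theorem 3 applies with $D=T$. If the pointwise distances are combined by $\ell_p$, the metric is within a factor $\sqrt2$ of the $\ell_p$ norm on $\mathbb R^{2T}$, so Theorem 4 applies as well. Summing the distances gives cost $\Theta(T^{3/4})$, and taking their maximum gives cost $\Theta(T)$.

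**Influence of a shared seed.** The lower bounds rely on independent perturbation. With a shared seed, the users in Proposition 4 can report the same eight random positions at each scale, which lowers the cost on planar networks to $O(1)$. In Euclidean space, one noisy projection on a common random direction has cost $O(\sqrt D)$, below the barrier of Theorem 3.

## VII. Conclusion and Future Work

We studied co-location queries under pure local $d$-privacy with independent perturbation and constant error probability. The best exponent of the dimension over all monotone norms is $2/3$, and it is attained by $\ell_3$. We also determined the exponent for every $\ell_p$ norm and obtained a square-root law for planar networks, up to a constant rescaling of the resolution.

Three questions remain open. We have not proved the barrier for norms that are not monotone in any basis, because Lemma 1 uses sign changes to turn one dual vector into a box of large entropy. For symmetric norms outside the two classes of Theorem 5, our upper and lower bounds need not match. Finally, logarithmic gaps remain in Theorems 3 and 5, and in Theorem 4 for $3\le p<\infty$.

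## Appendix A: Choice of the Densities

Fix a countable dense set $\mathcal X_0$ and a point $x_0\in\mathcal X_0$, and put $\nu=P_{x_0}$. By Definition 1, every $P_x$ has a density with respect to $\nu$. Choose densities $f_y(x)$ for $x\in\mathcal X_0$, with $f_y(x_0)=1$. Outside one $\nu$-null set of reports,
$$f_y(x)\le e^{\epsilon d(x,x')}f_y(x')\qquad(\forall x,x'\in\mathcal X_0).$$
On that null set, redefine $f_y\equiv1$. Then every $\ln f_y$ is $\epsilon$-Lipschitz on $\mathcal X_0$ and extends by continuity to $\mathcal X$. The extension is jointly measurable in $(x,y)$.

If $x_n\to x$ with $x_n\in\mathcal X_0$, then $P_{x_n}(E)\to P_x(E)$ by Definition 1, and $f_y(x_n)\to f_y(x)$ boundedly. Hence $y\mapsto f_y(x)$ is a density of $P_x$. ■

## Appendix B: Proof of Inequality (5)

Given $W$, the coordinates $X_i$ with $i\in S$ are independent. Writing $X_{-i}$ for all coordinates other than the $i$-th, the chain rule gives
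$$I(X;Y\mid W)=\sum_{i\in S}I(X_i;Y,X_1,\dots,X_{i-1}\mid W)\le\sum_{i\in S}I(X_i;Y\mid W,X_{-i}).\tag{8}$$

Fix $i$, $W$ and $X_{-i}$. Then $X_i$ is uniform on an interval $J$ of length $t=t_i'$. Let $\langle\cdot\rangle$ denote the average over $J$. Regard $f_y$ as a function on $J$, and put $h_y=f_y/\langle f_y\rangle$. The conditional information equals
$$\int\langle f_y\rangle\,\langle h_y\ln h_y\rangle\,d\nu(y).\tag{9}$$

The function $h_y$ is absolutely continuous and has average one. Therefore $|h_y-1|\le a_y$ on $J$, where
$$a_y=\int_J|h_y'|=\big\langle h_y\cdot t\,|(\ln f_y)'|\big\rangle.$$
Let $\psi(a)=a^2/(1+a)$. On $[0,\infty)$, this function is convex and satisfies $\psi\le g\le2\psi$. Also $\ln(1+a^2)\le g(a)$. Applying Jensen's inequality twice, with the probability weight $h_y$, we obtain
$$\langle h_y\ln h_y\rangle\le\ln\langle h_y^2\rangle\le\ln(1+a_y^2)\le2\psi(a_y)\le2\big\langle h_y\,g\big(t(\ln f_y)'\big)\big\rangle.$$

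Substitute this bound in (9) and average over $(W,X_{-i})$. By Fubini's theorem, the derivative along $J$ equals $U_i$ almost surely. Hence $I(X_i;Y\mid W,X_{-i})\le2\,\mathbb E\,g(t_i'U_i)$, and (8) gives (5). ■
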